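# A Short Validity Proof of the Dual Algorithm for a Nearest Pair of Points in Two Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof that the dual algorithm of Fujishige and Zhan, started from two parallel separating supporting hyperplanes, finds a nearest pair of points of two polytopes in finitely many steps of exact arithmetic. No nondegeneracy assumption or tie-breaking rule is needed. The deletion step is read as in Wolfe's algorithm, which agrees with the printed step whenever the latter is defined.

## 1. Introduction

Wolfe [9] computes the minimum-norm point of a polytope by passing through a sequence of simplices. Fujishige and Zhan steered this process by a rotating hyperplane, first for one polytope [4] and then for the distance between two [5]. Sekitani and Yamamoto [8] solve both problems by a different, recursive algorithm. Later accounts of Wolfe's method are found in [1], [2] and [3].

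This paper reproves the main result of [5]: given initial separating supporting hyperplanes, the dual algorithm stops after finitely many steps at a nearest pair. The only earlier proof that we know for this algorithm is the original one. It obtains optimality from two lemmas on a dual problem. It verifies three invariants through sixteen displayed formulas, with a separate independence argument for each of the two insertion rules. For the decrease of the distance it refers to [9] and [4].

Our proof follows one affine function, $h(v)=u^\top(v-u)$, where $u$ is the difference of the current pair. Both insertion rules minimize $h$ over a subset of the current face of the difference polytope, and that subset contains a point where $h<0$. Affine independence, strict descent and optimality all follow from the sign of $h$. Thus the dual problem and the separate estimates for the two polytopes disappear, and the descent is proved here rather than cited.

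The simplification lies in this arrangement, and the ingredients are classical. Lemma 2.1 is the separability of linear optimization over a difference set, used for distance computation in [6]. Its case $d=u$ is Proposition 2.3 of [5]. Lemma 3.2 and the counting of corrals are Wolfe's [9]. The positivity of the entering coefficient, which the sketches in [1] and [2] take for granted, is familiar from Lawson and Hanson [7, Chapter 23]. None of these results is assumed below.

Section 2 fixes the notation. Section 3 states the algorithm and proves its validity. Section 4 compares our statement with the printed one, whose deletion step needs a small correction.

## 2. Preliminaries

Let $Q=\{q_i \mid i\in I\}$ and $R=\{r_j \mid j\in J\}$ be nonempty finite subsets of $\mathbf{R}^n$. We write $\mathrm{C}(\cdot)$ for the convex hull and $\mathrm{A}(\cdot)$ for the affine hull. A *nearest pair* minimizes the Euclidean distance $\|x-y\|$ over $x\in \mathrm{C}(Q)$ and $y\in \mathrm{C}(R)$.

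For nonempty finite sets $X,Y\subset\mathbf{R}^n$ and $d\in\mathbf{R}^n$, put $X-Y=\{q-r \mid q\in X,\ r\in Y\}$ and

$$\mathrm{F}(d,X)=\{x\in \mathrm{C}(X) \mid d^\top x\le d^\top q \text{ for all } q\in X\}. \tag{2.1}$$

This is the face of $\mathrm{C}(X)$ on which $d^\top x$ is smallest.

**Lemma 2.1:** *Let $x\in \mathrm{C}(X)$ and $y\in \mathrm{C}(Y)$. Then $x-y\in \mathrm{C}(X-Y)$. Moreover, $x-y\in \mathrm{F}(d,X-Y)$ if and only if $x\in \mathrm{F}(d,X)$ and $y\in \mathrm{F}(-d,Y)$.*

(Proof) The products of convex weights for $x$ and $y$ are convex weights for $x-y$. The second assertion holds because both brackets in

$$d^\top(x-y)-\min_{v\in X-Y}d^\top v=\Big[d^\top x-\min_{q\in X}d^\top q\Big]+\Big[\max_{r\in Y}d^\top r-d^\top y\Big] \tag{2.2}$$

are nonnegative. □

For a nonempty finite set $W$, let $\mathrm{m}(W)$ be the unique minimum-norm point of $\mathrm{A}(W)$. As the orthogonal projection of the origin, it is the point $z\in \mathrm{A}(W)$ with

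$$z^\top(v-z)=0\qquad(v\in W). \tag{2.3}$$

Following [9], we call $W$ a *corral* when $W$ is affinely independent and all barycentric coordinates of $\mathrm{m}(W)$ are positive. The latter means that $\mathrm{m}(W)$ is a relative interior point of $\mathrm{C}(W)$.

## 3. The Dual Algorithm and Its Validity

The algorithm keeps a unit vector $c$, a set $K\subseteq I\times J$, and points $x_0,y_0$. We write

$$P=Q-R,\qquad u=x_0-y_0,\qquad Co=\{q_i-r_j \mid (i,j)\in K\}.$$

Let $Q_K$ and $R_K$ be the sets of the points $q_i$ and $r_j$, respectively, with $(i,j)\in K$. We say that $d$ *supports* $(X,Y)$ if $x_0\in \mathrm{F}(d,X)$ and $y_0\in \mathrm{F}(-d,Y)$. A corral $Co$ is a *pair corral* if $u$ supports $(Q_K,R_K)$.

**The Dual Algorithm** ([5])

**Input:** $Q$, $R$, a unit vector $c$, and points $x_0=q_{i_0}$, $y_0=r_{j_0}$ such that

$$c^\top q_i\ \ge\ c^\top x_0\ \ge\ c^\top y_0\ \ge\ c^\top r_j\qquad(i\in I,\ j\in J). \tag{3.1}$$

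That is, the hyperplanes through $x_0$ and $y_0$ with normal $c$ support and separate the two polytopes.

**Step 0:** Set $K:=\{(i_0,j_0)\}$.

**Step 1:** (a) If $u$ supports $(Q,R)$, output $(x_0,y_0)$ and stop.

(b) If $Co$ is a pair corral, let $\hat\lambda$ be the largest $\lambda\in[0,1]$ for which $(1-\lambda)c+\lambda u$ supports $(Q,R)$. Set $\hat c:=(1-\hat\lambda)c+\hat\lambda u$ and $c:=\hat c/\|\hat c\|$. Then set $X:=Q\cap \mathrm{F}(c,Q)$ and $Y:=R\cap \mathrm{F}(-c,R)$.

(c) Otherwise, keep $c$ and set $X:=Q_K$ and $Y:=R_K$.

After (b) or (c), choose $q_i\in X$ minimizing $u^\top q_i$ and $r_j\in Y$ maximizing $u^\top r_j$. Add $(i,j)$ to $K$ and set $w:=u$.

**Step 2:** Set $z:=\mathrm{m}(Co)$. If $z$ is a relative interior point of $\mathrm{C}(Co)$, write $z=\sum_K\alpha_{ij}(q_i-r_j)$ with convex weights, set $x_0:=\sum_K\alpha_{ij}q_i$ and $y_0:=\sum_K\alpha_{ij}r_j$, and go to Step 1.

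**Step 3:** Move $w$ along the segment $[w,z]$ as far as $\mathrm{C}(Co)$ allows. Keep in $K$ only the pairs whose points lie in the smallest face of $\mathrm{C}(Co)$ containing $w$. Go to Step 2. (End)

At Step 1 we have $x_0\in \mathrm{C}(Q_K)$ and $y_0\in \mathrm{C}(R_K)$ by construction. By Lemma 2.1, $d$ therefore supports $(Q,R)$ exactly when $u\in \mathrm{F}(d,P)$, and likewise for $(Q_K,R_K)$ and $Q_K-R_K$. In terms of

$$h(v)=u^\top(v-u), \tag{3.2}$$

the algorithm stops exactly when $h\ge0$ on $P$, and a corral $Co$ is a pair corral exactly when $h\ge0$ on $Q_K-R_K$.

We shall show that two conditions hold whenever Step 1 begins:

**(A)** $Co$ is a corral and $u=\mathrm{m}(Co)$.

**(B)** $u\in \mathrm{F}(c,P)$ and $c^\top u\ge0$. Equivalently, (3.1) holds.

A linear function minimized at a relative interior point of $\mathrm{C}(Co)$ is constant on $Co$. Hence (A), (B) and Lemma 2.1 imply

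$$Co\subseteq \mathrm{F}(c,P),\qquad Q_K\subseteq \mathrm{F}(c,Q),\qquad R_K\subseteq \mathrm{F}(-c,R). \tag{3.3}$$

**Lemma 3.1 (Insertion):** *Suppose that Step 1 begins with (A) and (B) and does not stop. Then it is well defined and preserves (B). The point $p$ added to $Co$ satisfies $h(p)<0$, and the enlarged set $Co$ lies in $\mathrm{F}(c,P)$ for the resulting $c$.*

(Proof) The point $p$ minimizes $h$ over $X-Y$. In case (c) this gives $h(p)<0$, since $Co$ is not a pair corral.

In case (b), $\hat\lambda$ is the largest $\lambda\in[0,1]$ with

$$(1-\lambda)\,c^\top(v-u)+\lambda\,h(v)\ge0\qquad(v\in P). \tag{3.4}$$

This finite system holds at $\lambda=0$ and fails at $\lambda=1$. So $\hat\lambda$ exists and is less than 1, and for some $v\in P$ the left side, which is affine in $\lambda$, is zero at $\hat\lambda$ and negative beyond it. Thus $v\in \mathrm{F}(\hat c,P)$ and $h(v)<0$. From $c^\top u\ge0$ we get $c^\top\hat c\ge1-\hat\lambda>0$ and $\hat c^\top u\ge0$. Hence $\hat c\ne0$ and (B) is preserved. Lemma 2.1 gives $v\in X-Y$, so $h(p)\le h(v)<0$.

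In both cases (3.3) now holds for the old $K$ and the resulting $c$. Therefore $X\subseteq \mathrm{F}(c,Q)$ and $Y\subseteq \mathrm{F}(-c,R)$, and so $p$ also lies in $\mathrm{F}(c,P)$. □

**Lemma 3.2 (Descent):** *Let $S$ be a corral, $u=\mathrm{m}(S)$ and $h(p)<0$. Started with $Co=S\cup\{p\}$ and $w=u$, Steps 2 and 3 return to Step 1 after finitely many executions, with a corral $S'\subseteq S\cup\{p\}$ such that $\|\mathrm{m}(S')\|<\|u\|$.*

(Proof) Put $T=S\cup\{p\}$ and $z=\mathrm{m}(T)$. By (2.3), $h$ vanishes on $\mathrm{A}(S)$. Since $h(p)\ne0$, the set $T$ is affinely independent, and $z\ne u$ by (2.3) again. Hence $\|z\|<\|u\|$, and the Cauchy–Schwarz inequality gives $h(z)<0$.

Applying $h$ to the barycentric representation of $z$ in $T$ shows that its coordinate for $p$ is $h(z)/h(p)>0$. At $u$ that coordinate is zero and all the others are positive. So an initial piece of $[u,z]$, of positive length, lies in $\mathrm{C}(T)$.

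Count the return from Step 2 to Step 1 as a last move of $w$, to the current $\mathrm{m}(Co)$. The first move has positive length, so it gives $\|w\|<\|u\|$ by convexity. No later move increases $\|w\|$, because $w$ stays in $\mathrm{C}(Co)$ and heads for $\mathrm{m}(Co)$. Each execution of Step 3 ends on the relative boundary of the simplex $\mathrm{C}(Co)$, and so deletes a point. Hence Step 2 eventually returns a corral $S'\subseteq T$, with $w=\mathrm{m}(S')$. □

**Theorem 3.3:** *For every input satisfying (3.1) and every way of breaking ties, the algorithm above is well defined and stops after finitely many steps. Whenever Step 1 begins, (A), (B) and (3.3) hold, and each update of $(x_0,y_0)$ strictly decreases $\|x_0-y_0\|$. The output is a nearest pair, and it satisfies*

$$(x_0-y_0)^\top(q_i-x_0)\ge0\quad(i\in I),\qquad (y_0-x_0)^\top(r_j-y_0)\ge0\quad(j\in J). \tag{3.5}$$

(Proof) Conditions (A) and (B) hold initially. Suppose that they hold at Step 1 and the algorithm does not stop. By Lemmas 3.1 and 3.2 it returns to Step 1 with (A) and a new difference $u'$ such that $\|u'\|<\|u\|$. Both $u$ and $u'$ lie in $\mathrm{F}(c,P)$ for the new $c$, so $c^\top u'=c^\top u\ge0$ and (B) holds again.

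Since $\|\mathrm{m}(Co)\|$ strictly decreases, no subset of the finite set $P$ occurs twice as $Co$ at the beginning of Step 1. So the algorithm stops, and its stopping test is (3.5). At that time $h\ge0$ on $\mathrm{C}(P)$. For all $x\in \mathrm{C}(Q)$ and $y\in \mathrm{C}(R)$ it follows that

$$\|x-y\|^2=\|u\|^2+2h(x-y)+\|x-y-u\|^2\ge\|u\|^2. \tag{3.6}$$

□

This completes the validity proof. Two further observations of [5] can be checked directly.

First, the distance $\delta=c^\top u$ between the hyperplanes increases whenever $\hat\lambda>0$. Before the rotation we have $0\le\delta<\|u\|$, since otherwise $u=\delta c$ and (B) would have stopped the algorithm. Hence

$$\hat c^\top u=(1-\hat\lambda)\delta+\hat\lambda\|u\|^2>\delta\,\big(1-\hat\lambda+\hat\lambda\|u\|\big)\ge\delta\,\|\hat c\|. \tag{3.7}$$

Second, arbitrary $Q$ and $R$ can be handled, even if their hulls meet. Replace them by $Q\times\{0\}$ and $R\times\{\gamma\}$ in $\mathbf{R}^{n+1}$, with $\gamma>0$. Then (3.1) holds for $c=(0,\dots,0,-1)^\top$ and any starting pair. Every squared distance between the two hulls grows by $\gamma^2$, so dropping the last coordinate of the output gives a nearest pair for $Q$ and $R$.

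## 4. Comparison with the Printed Algorithm

Apart from notation, our statement differs from that of [5] in two places. Neither difference weakens the theorem.

**The deletion step.** The printed Step 3 always uses the segment $[u,z]$. We use $[w,z]$, as in Wolfe's method. The two agree at the first execution after Step 1, where $w=u$.

At a later execution, in the notation of Lemma 3.2, we have $w\in \mathrm{C}(Co)$ and $\|w\|<\|u\|$, so $Co\not\subseteq S$. Thus $p$ has survived and some point of $S$ has been deleted. The coordinate of $u$ for that point is positive, so $u\notin \mathrm{A}(Co)$, and $[u,z]$ meets $\mathrm{A}(Co)$ only at $z$. If $z\in \mathrm{C}(Co)$, both versions give $w=z$. Otherwise the printed version asks for a point of the empty set $[u,z]\cap \mathrm{C}(Co)$. Our step therefore coincides with the printed one whenever that is defined.

The undefined case does occur. Take $R=\{0\}$, $c=(0,0,1)^\top$ and

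$$x_0=q_1=(-1,4,1)^\top,\qquad q_2=(6,4,1)^\top,\qquad q_3=(1,3,1)^\top .$$

The algorithm inserts $q_2$, reaches $u=(0,4,1)^\top$, and inserts $q_3$. Step 3 moves $w$ to $(0,7/2,1)^\top$ and deletes $q_2$. The next point $z=q_1+\frac65(q_3-q_1)$ lies outside $[q_1,q_3]$, so the printed step cannot be executed. Our version moves on to the optimal point $q_3$.

**Pair corrals.** The definition in [5] asks that the supporting inequalities hold for *some* $x_0\in \mathrm{C}(Q_K)$ and $y_0\in \mathrm{C}(R_K)$. The proof there uses the current pair, and so does our definition. Under the literal wording every corral is a pair corral, so Step 1 (c) is never executed. Case (b) of Lemma 3.1 does not use the pair corral property, so Theorem 3.3 holds under that reading too. In particular, Step 1 (c) is not needed for validity.
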